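# Lower Bounds for Sums of Random Matrices and the Approximability of the Procrustes Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The Procrustes Problem, as formulated by Nemirovski and So, asks for orthogonal transformations of $K$ collections of points in $\mathbb R^n$ that maximize the sum of the inner products between distinct collections. So obtained an $O(\ln(nK))$ approximation from the non-commutative Khintchine inequality. We determine how far this guarantee can be improved in two regimes. For fixed $K$ and large $n$, every ratio above $4$ is achievable in randomized polynomial time, while every ratio below $4$ is NP-hard for some fixed $K$. For $K\le e^{\alpha n}$, where $\alpha>0$ is fixed, the threshold is the number $\Lambda>4$ given by $\int_4^\Lambda\sqrt{1-4/x}\,dx=\alpha$. Larger ratios are achievable for large $n$, and smaller ratios are NP-hard under randomized reductions. The hardness proofs encode Label Cover by sums of random matrices that are orthogonal when the labels agree, and have large spectral norm when they do not.

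**Keywords** Procrustes Problem · Sums of Random Matrices · Hardness of Approximation · Semidefinite Programming

**Mathematics Subject Classification (2020)** 60B20 · 60F10 · 68Q17 · 68W25 · 90C22

## 1 Introduction

Nemirovski [17] showed that upper bounds on the norm of a sum of random matrices lead to approximation algorithms for quadratic optimization under orthogonality constraints. A leading example is the Procrustes Problem. Its input consists of rational $n\times m$ matrices $A_1,\dots,A_K$, each listing $m$ points in $\mathbb R^n$, and its optimal value is

$$\mathrm{opt}=\max\Big\{\sum_{1\le i<j\le K}\operatorname{tr}(A_i^TX_i^TX_jA_j)\ :\ X_i^TX_i=I_n\text{ for all }i\Big\}.\tag{1}$$

An algorithm has *ratio* $\lambda$ if it finds a solution of value at least $\mathrm{opt}/\lambda$. Nemirovski's ratio was polynomial in the dimension. So's analysis of the same algorithm gives the following.

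**Theorem 1** *(So [20, Section 3.1]) Problem (1) has a randomized polynomial time algorithm with ratio $O(\ln(nK))$.*

The tail bound behind Theorem 1 has the optimal order, but this does not limit what other algorithms can do. We are thus led to ask:

**Question (Q)** *In terms of $n$ and $K$, what is the best ratio that a polynomial time algorithm can achieve for Problem (1)?*

To state our answer, define

$$I(\lambda)=\frac12\int_4^\lambda\sqrt{1-\frac4x}\,dx\qquad(\lambda\ge4),$$

and let $\Lambda(\alpha)$ be the solution of $2I(\Lambda)=\alpha$. Then $\Lambda(\alpha)-4\sim(3\alpha)^{2/3}$ as $\alpha\to0$, and $\Lambda(\alpha)\sim\alpha$ as $\alpha\to\infty$. For all fixed $\alpha,\epsilon>0$ we prove three statements.

- If $K\le e^{\alpha n}$ and $n$ is large, the ratio $\Lambda(\alpha)+\epsilon$ is achievable in randomized polynomial time (Theorem 4). In particular, $4+\epsilon$ is achievable for fixed $K$ and large $n$.
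- There is a constant $K=K(\epsilon)$ for which the ratio $4-\epsilon$ is NP-hard (Theorem 6).
- On instances with $K\le e^{\alpha n}$, the ratio $\Lambda(\alpha)-\epsilon$ is NP-hard under randomized reductions (Theorem 7).

The two lower bounds are our main contribution. In both, $n$ tends to infinity with the size of the instance, so they match the upper bound.

Naor, Regev and Vidick [16] and Bandeira, Kennedy and Singer [4] obtained constant ratios for the objective $\|\sum_iX_iA_i\|_F^2$. This equals twice the objective of (1) plus $\sum_i\|A_i\|_F^2$. Because of the additive term, their guarantees do not apply to (1), and our lower bounds concern (1) only. Briët, Regev and Saket [6] proved tight hardness for the non-commutative Grothendieck problem and asked about hardness for its applications, including the Procrustes Problem.

When $n=1$, Problem (1) is Boolean quadratic programming. That case has an $O(\ln K)$ approximation [7], and its semidefinite relaxation has worst-case gap $(1+o(1))\ln K$ [1,22]. Following Arora et al. [2], Minzer and Zheng [15] proved that it is hard within $(\ln K)^{1-o(1)}$ under quasi-polynomial reductions. We know of no published tight hardness result for (1) when $\ln K=O(n)$.

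Section 2 develops the lower bounds for sums of random matrices that we need. Section 3 gives the algorithm and the two reductions, and Section 4 lists some remaining questions.

## 2 Lower Bounds for Sums of Random Matrices

We write $\|\cdot\|_\infty$, $\|\cdot\|_F$ and $\|\cdot\|_{S_4}$ for the spectral, Frobenius and Schatten $4$-norms, and $|\cdot|$ for the Euclidean norm. We put $X\bullet Y=\operatorname{tr}(X^TY)$. A *contraction* is a matrix of spectral norm at most $1$. The *dilation* of $M$ is $\left(\begin{smallmatrix}0&M\\M^T&0\end{smallmatrix}\right)$. For square matrices, $\tau$ is the trace divided by the order, $\langle M,M'\rangle=\tau(M^TM')$, and $\|M\|_\tau^2=\langle M,M\rangle$.

Our first estimate is the source of the constant $4$. It shows that a sum of many small summands can stay close to the set of contractions only if its variance is at most about $1/4$, provided that its crossing moments are small. The role of crossings is familiar from free probability and from [3,21].

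**Proposition 1** *Let $p\ge2$ be even. Let $Q_1,\dots,Q_L$ be independent mean zero random symmetric matrices with $\|Q_l\|_\infty\le b$, and let $S=\sum_lQ_l$. Let $\tilde S$ be a random symmetric contraction, and put $\delta=\mathbb E\|S-\tilde S\|_\tau^2$. Suppose that $\gamma\ge0$ satisfies*

$$\big|\mathbb E\,\tau(Q_{l_1}\cdots Q_{l_p}Q_{l'_p}\cdots Q_{l'_1})\big|\le\gamma\tag{2}$$

*whenever $l_1,\dots,l_p$ are distinct and $l'_1,\dots,l'_p$ is a different ordering of them. Then*

$$\big(\mathbb E\,\tau(S^2)\big)^p\le4^{1-p}+p^2\sum_l\mathbb E\,\tau(Q_l^4)+C(\sqrt\delta+\gamma),$$

*where $C$ depends only on $p,L,b$.*

*Proof* The value of $C$ may change from line to line. Let $F=\sum Q_{l_1}\cdots Q_{l_p}$, summed over sequences of distinct indices. Let $\varphi$ be the monic Chebyshev polynomial of degree $p$, so that $|\varphi|\le2^{1-p}$ on $[-1,1]$.

Every word in the expansion of $\varphi(S)-F$ involves fewer than $p$ distinct indices. Since the $Q_l$ are independent with mean zero, it follows that $\mathbb E\langle F,\varphi(S)-F\rangle=0$. Telescoping the powers gives $\|\varphi(S)-\varphi(\tilde S)\|_\tau\le C\|S-\tilde S\|_\tau$. As $\delta\le C$, we obtain

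$$\mathbb E\|F\|_\tau^2\le\mathbb E\|\varphi(S)\|_\tau^2\le4^{1-p}+C\sqrt\delta.\tag{3}$$

Define $\Phi_l(M)=\mathbb E\,Q_lMQ_l$ and $\Phi(M)=\sum_l\Phi_l(M)=\mathbb E\,SMS$. These maps are self-adjoint and preserve positive semidefiniteness. In the expansion of $\mathbb E\|F\|_\tau^2$, pairs of words with different index sets contribute zero. Hence (2) gives

$$\mathbb E\|F\|_\tau^2\ge\sum_{l_1,\dots,l_p\text{ distinct}}\tau\big(\Phi_{l_1}\cdots\Phi_{l_p}(I)\big)-C\gamma.\tag{4}$$

If repetitions are allowed, all terms remain nonnegative and the sum becomes $\langle I,\Phi^p(I)\rangle$. By the spectral theorem and Jensen's inequality,

$$\langle I,\Phi^p(I)\rangle\ge\langle I,\Phi(I)\rangle^p=(\mathbb E\,\tau(S^2))^p.\tag{5}$$

It remains to bound the terms with a repetition. We have $\Phi(I)\preceq I+\mathbb E(S^2-\tilde S^2)$. By induction, $\Phi^a(I)\preceq I+\Delta_a$ for $0\le a\le p$, where $\|\Delta_a\|_\tau\le C\sqrt\delta$. Fix positions $i<j$ and an index $l$, and put $a=j-i-1$ and $M=\mathbb E\,Q_l^2$. By positivity, the terms with $l_i=l_j=l$ sum to

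$$\big\langle\Phi_l\Phi^{i-1}(I),\,\Phi^a\Phi_l\Phi^{p-j}(I)\big\rangle\le\langle M,\Phi^a(M)\rangle+C\sqrt\delta.$$

Let $P$ be a product of $a$ independent copies of $S$. Since $P$ and $P^T$ have the same law, the Cauchy–Schwarz inequality yields

$$\langle M,\Phi^a(M)\rangle=\mathbb E\,\tau(MPMP^T)\le\tau\big(M^2\Phi^a(I)\big)\le\mathbb E\,\tau(Q_l^4)+C\sqrt\delta.$$

Sum over $i,j,l$ and combine with (3)–(5). □

To keep $K$ constant, we must make (2) small using a sample space of constant size. We use a block diagonal quantum expander, obtained by the standard route through property (T); compare [18].

Consider matrices of order $hd$, partitioned into blocks of order $d$. Let $\mathcal D(M)$ be the block diagonal matrix with blocks $(\operatorname{tr}M_{ii}/d)I_d$. Note that $\mathcal D$ is an orthogonal projection.

**Proposition 2** *For every $\eta\in(0,1)$ there is an integer $N_0$ with the following property. Given $h$, one can compute in time polynomial in $h$ an integer $d\ge1/\eta$ and a list $\mathcal O$ of $N_0$ block diagonal signed permutation matrices of order $hd$. A uniformly random $O\in\mathcal O$ has the same law as $-O$ and as $O^T$, and*

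$$\|\mathbb E\,OMO^T-\mathcal D(M)\|_F\le\eta\|M\|_F\quad\text{for all }M.\tag{6}$$

*Proof* The group $\mathrm{SL}_3(\mathbb Z)\ltimes\mathbb Z^3$ has property (T) [5, Sections 1.4 and 1.7]. Hence it contains a finite symmetric multiset whose averaging operator, in every unitary representation, is within $\eta/3$ of the projection onto the invariant vectors.

Let $d=q^3$ for a prime $q$, with $d\ge4h^2$ and $d$ sufficiently large in terms of $\eta$. The group acts $2$-transitively on $\mathbb F_q^3$. Let $\mathcal P$ be the list of permutation matrices representing the multiset, and let $\mathcal T(M)=\mathbb E\,PMP^T$ for uniform $P\in\mathcal P$. The matrices invariant under conjugation are spanned by $u=I/\sqrt d$ and $v=\mathbf 1\mathbf 1^T/d$. These are unit vectors with $u\bullet v=d^{-1/2}$. Thus $\mathcal T$ is within $\eta/3+d^{-1/2}$ of the map $M\mapsto(M\bullet u)u+(M\bullet v)v$.

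For $1\le i\le h$ and $0\le x<d$, let $\chi_i(x)=(-1)^{i\cdot x}$, where $i\cdot x$ is the inner product of the binary expansions. The functions $\chi_i$, and $\chi_i\chi_j$ for $i\ne j$, have a period of length at most $2h$ on which they sum to zero. Their total sums therefore have absolute value at most $\sqrt d$. Put $D_i=\operatorname{Diag}(\chi_i)$. The four inner products of $D_iuD_j$ and $D_ivD_j$ with $u$ and $v$ are then at most $d^{-1/2}$ in absolute value, except that $D_iuD_i\bullet u=1$.

Let $\mathcal O$ list the matrices $\pm\bigoplus_iPD_iP'^T$ with $P,P'\in\mathcal P$. It has the stated symmetries. Block $(i,j)$ of $\mathbb E\,OMO^T$ is $\mathcal T(D_i\mathcal T(M_{ij})D_j)$. It differs from block $(i,j)$ of $\mathcal D(M)$ by at most $(2\eta/3+O(d^{-1/2}))\|M_{ij}\|_F$, which proves (6). □

**Proposition 3** *Let $O,O'$ be independent and uniform in $\mathcal O$, and let $M_1,\dots,M_4$ be fixed contractions of order $n_0=hd$. Then*

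$$|\mathbb E\operatorname{tr}(OM_1O'M_2OM_3O'M_4)|\le2\eta^{1/4}n_0.$$

*The same holds if any of the four random factors are transposed.*

*Proof* We first show that for all contractions $M,M'$,

$$\mathbb E\|\mathcal D(MOM')\|_F^2\le2\eta n_0.\tag{7}$$

Let $\Omega$ be block diagonal with independent Haar orthogonal blocks, so that $\mathcal D(Y)=\mathbb E\,\Omega Y\Omega^T$. By (6), the left side of (7) equals

$$\mathbb E\operatorname{tr}\big(M'^TO^T(M^T\Omega M)OM'\Omega^T\big)\le\sqrt{n_0}\,\mathbb E\|\mathcal D(M^T\Omega M)\|_F+\eta n_0.$$

Let $P_i$ project onto the $i$-th block. The entries of $\Omega$ are uncorrelated with variance at most $1/d$, so

$$\mathbb E\|\mathcal D(M^T\Omega M)\|_F^2=\frac1d\sum_i\mathbb E\big(\operatorname{tr}\Omega MP_iM^T\big)^2\le\frac1{d^2}\sum_i\|MP_iM^T\|_F^2\le\frac{n_0}{d^2}.$$

This proves (7).

Now write $Y=M_1O'M_2$ and $Z=M_3O'M_4$, and let $(Y',Z')$ be an independent copy of $(Y,Z)$. By Cauchy–Schwarz, the square of the quantity in the statement is at most

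$$n_0\,\mathbb E_O\|\mathbb E_{O'}YOZ\|_F^2=n_0\,\mathbb E\operatorname{tr}\big(Y'^TY\,O(ZZ'^T)O^T\big).$$

By (6) and (7), this is at most

$$n_0^{3/2}\,\mathbb E\|\mathcal D(ZZ'^T)\|_F+\eta n_0^2\le(\sqrt{2\eta}+\eta)n_0^2\le4\sqrt\eta\,n_0^2.$$

The argument is unchanged by transpositions, because (6) and (7) also hold for $O^T$. □

When $K$ is exponential in $n$, we need exponentially small probabilities instead of moments. Let $G_n$ be an $n\times n$ matrix with independent $N(0,1/n)$ entries. We use the standard bound [8]

$$\Pr(\|G_n\|_\infty\ge2+t)\le e^{-nt^2/2}\tag{8}$$

and the following two results.

**Theorem 2** *(See [11,14]) For every $\lambda>4$, we have $\Pr(\|G_n\|_\infty^2\ge\lambda)=e^{-(I(\lambda)+o(1))n}$ as $n\to\infty$.*

**Theorem 3** *(Zaitsev [23]) There is an absolute constant $c$ with the following property. Let $S$ be a sum of independent mean zero random vectors in $\mathbb R^D$, each of length at most $b$. Let $S'$ be a centered Gaussian vector with the same covariance. Then for every Borel set $A$ and every $\epsilon>0$,*

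$$\Pr(S'\in A)\le\Pr(\operatorname{dist}(S,A)\le\epsilon)+cD^{5/2}\exp\Big(-\frac{\epsilon}{cD^{5/2}b}\Big).$$

Let $\Sigma$ be a finite set, and let $y_{c\sigma}\in\mathbb R^n$ for $1\le c\le n$ and $\sigma\in\Sigma$. Call $\sigma$ *heavy* if $\max_c|y_{c\sigma}|>n^{-7}$, and *light* otherwise. Define

$$\rho(y)=\sum_{\sigma\text{ heavy}}\max_c|y_{c\sigma}|^2+\sum_{\sigma\text{ light}}\sum_c|y_{c\sigma}|^2.$$

**Proposition 4** *Given $\lambda>4$ and $\epsilon\in(0,1/4)$, there is a $\kappa_0>0$ such that the following holds for all large $n$. Suppose that $|\Sigma|\le e^{\kappa_0n}$ and $\rho(y)\ge(1-\epsilon)n$. Let $\Omega_\sigma$ be independent Haar orthogonal matrices of order $n$, with columns $\omega_{c\sigma}$. Then*

$$\Pr\Big(\Big\|\sum_{c,\sigma}\omega_{c\sigma}y_{c\sigma}^T\Big\|_\infty\ge(1-3\epsilon)\sqrt\lambda\Big)\ge e^{-(I(\lambda)+\epsilon)n}.$$

*Proof* For each heavy $\sigma$, select one pair $(c,\sigma)$ maximizing $|y_{c\sigma}|$. Write the sum as $S_0+S_1+S_2$, where $S_0$ contains the selected pairs and $S_1$ contains all pairs with $\sigma$ light. Obtain $S_0'$ and $S_1'$ from $S_0$ and $S_1$ by replacing the $\omega_{c\sigma}$ with independent $N(0,I/n)$ vectors $g_{c\sigma}$. Let $\mathcal E$ be the event that $|g_{c\sigma}|\le1+\epsilon$ for all selected pairs. We claim that

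$$\Pr\big(\|S_0'+S_1'\|_\infty\ge(1-\epsilon)\sqrt\lambda,\ \mathcal E\big)\ge e^{-(I(\lambda)+o(1))n},\tag{9}$$

uniformly in $y$.

Write $S_0'+S_1'=\Gamma Y$, where $\Gamma$ has columns $g_{c\sigma}$ and $\|Y\|_F^2=\rho(y)$. After adding zero rows to $Y$ and independent Gaussian columns to $\Gamma$ if necessary, factor $Y=VB$ with $V^TV=I_n$ and $B$ square. Then $G=\Gamma V$ has the law of $G_n$ and is independent of $\Gamma(I-VV^T)$. Let $\mathcal A$ be the event

$$\sqrt\lambda\le\|G\|_\infty\le b,\qquad\|G\|_F\le(1+\epsilon/3)\sqrt n.$$

The last condition fails with probability at most $e^{-\epsilon^2n^2/18}$. For a sufficiently large $b=b(\lambda)$, Theorem 2 and (8) therefore give $\Pr(\mathcal A)=e^{-(I(\lambda)+o(1))n}$.

Condition on $\mathcal A$. The law of $G$ is still invariant under right multiplication by orthogonal matrices. Its top right singular vector $z$, taken with a random sign, is thus uniform on the sphere. We have $\|GB\|_\infty\ge\sqrt\lambda\,|B^Tz|$. Moreover, $|B^Tz|^2$ has mean $\rho(y)/n$ and second moment at most $3(\rho(y)/n)^2$. By the Paley–Zygmund inequality, $\|GB\|_\infty\ge(1-\epsilon)\sqrt\lambda$ with conditional probability at least $\epsilon^2/3$.

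Each column of $\Gamma$ has the form $Gx+g'$. Here $x$ is fixed with $|x|\le1$, and $g'\sim N(0,(1-|x|^2)I/n)$ is independent of $G$. Concentration on the sphere gives $|Gx|\le(1+2\epsilon/3)|x|$, and Gaussian concentration then gives $|Gx+g'|\le1+\epsilon$. The conditional failure probability is at most $e^{-2\kappa_0n}$ for some $\kappa_0=\kappa_0(\lambda,\epsilon)>0$. A union bound over the selected pairs proves (9).

We now return to the original sum. Condition on the lengths of the selected $g_{c\sigma}$, and note that their directions are independent and uniform. Kahane's contraction principle [13, Theorem 4.4] states that multiplying independent symmetric summands by scalars in $[-1,1]$ at most doubles each tail probability of the norm of their sum. Since $1-\epsilon>(1+\epsilon)(1-2\epsilon)$, it follows from (9) that

$$\Pr\big(\|S_0+S_1'\|_\infty>(1-2\epsilon)\sqrt\lambda\big)\ge e^{-(I(\lambda)+o(1))n}.$$

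The matrices $S_1$ and $S_1'$ have the same covariance and are independent of $S_0$. Each light $\sigma$ contributes to $S_1$ an independent summand of Frobenius norm at most $n^{-13/2}$. Given $S_0$, apply Theorem 3 with $D=n^2$. It replaces $S_1'$ by $S_1$ at a loss of $\epsilon$ in the norm and $cn^5e^{-\epsilon n^{3/2}/c}$ in probability.

Finally, negating the unselected columns of the heavy $\Omega_\sigma$ negates $S_2$ and preserves the joint law. Adding $S_2$ therefore loses at most a factor $2$ in probability. □

## 3 Applications to the Procrustes Problem

For $n\times n$ matrices $Z_1,\dots,Z_K$, let $Z$ denote their vertical stack. With $Z_i=X_i^T$, the objective of (1) becomes

$$f(Z)=\mathbf C\bullet ZZ^T,$$

where $\mathbf C_{ii}=0$ and $\mathbf C_{ij}=A_iA_j^T/2$ for $i\ne j$.

Every rational symmetric $\mathbf C$ with zero diagonal blocks arises in this way. Indeed, for each pair $i<j$, reserve $n$ columns on which $A_i$ equals $2\mathbf C_{ij}$, $A_j$ equals $I$, and the other matrices vanish.

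Since $f$ is affine in each $Z_i$, contractions can be replaced one at a time by orthogonal matrices without decreasing $f$. Each replacement takes one singular value decomposition.

### 3.1 An Approximation Algorithm

**Theorem 4** *Let $\alpha>0$ and $\lambda>\Lambda(\alpha)$. There is a randomized polynomial time algorithm that, with probability at least $2/3$, achieves ratio $\lambda$ for Problem (1) whenever $K\le e^{\alpha n}$ and $n\ge n_1(\alpha,\lambda)$.*

We use the block relaxation studied in [4] and a matrix version of the truncated Gaussian rounding of [1,7]. A union bound would require a truncation probability below $1/K$. We need it only below $1/\sqrt K$, in agreement with the case $n=1$ treated by Wu and Yang [22].

*Proof* Let $\theta^*=\max\{\mathbf C\bullet Y:Y\succeq0,\ Y_{ii}=I_n\}$. This is at least $\mathrm{opt}$, and at least the largest absolute entry of $\mathbf C$. Numerical errors can therefore be made negligible relative to $\theta^*$, and we suppress them. Since $\mathbf C_{ii}=0$, padding the diagonal blocks shows that

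$$\mathbf C\bullet Y\le\theta^*\max_i\|Y_{ii}\|_\infty\quad\text{for all }Y\succeq0.\tag{10}$$

Choose $\lambda_1\in(\Lambda(\alpha),\lambda)$, then $\beta\in(\alpha/2,I(\lambda_1))$, and $t>0$ with $(1-6t)/\lambda_1>1/\lambda$. Put $r=e^{-\beta n}$, so that $Kr^2\to0$.

Let $Y^*$ be optimal, and let $G=(Y^*)^{1/2}\Gamma$, where $\Gamma$ is $Kn\times n$ with independent $N(0,1/n)$ entries. Then $\mathbb Ef(G)=\theta^*$, and each block of $G$ has the law of $G_n$. Obtain $G-E$ by lowering to $\sqrt{\lambda_1}$ all larger singular values of each block. For large $n$, Theorem 2 and (8) give

$$\Pr(E_i\ne0)\le r,\qquad\mathbb E\|E_i\|_\infty^2\le r.$$

Let $\chi$ indicate the event that at most $Kr/t^2$ of the $E_i$ are nonzero. Markov's inequality gives $\Pr(\chi=0)\le t^2$. We estimate the three terms in the identity

$$f(G-E)=(1+t)f(G)-f(t^{1/2}G+t^{-1/2}E)+(1+t^{-1})f(E).$$

First, $\mathbb E|G_n^Tx|^4\le3$ for unit $x$. By Cauchy–Schwarz and (10), $\mathbb E(1-\chi)f(G)\le\sqrt3\,t\theta^*$. Thus $\mathbb E\chi f(G)\ge(1-2t)\theta^*$.

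Second, (10) gives $\mathbb E\chi f(t^{1/2}G+t^{-1/2}E)\le(2t+2r/t)\theta^*$.

Third, for any vectors $x_i$,

$$\chi\Big|\sum_iE_i^Tx_i\Big|^2\le\frac{Kr}{t^2}\sum_i|E_i^Tx_i|^2.$$

Hence $M=\mathbb E\chi EE^T$ satisfies $M\preceq sI$, where $s=Kr^2/t^2$. Applying (10) to $sI-M$ yields $\mathbb E\chi f(E)\ge-s\theta^*$.

It follows that $\mathbb E\chi f(G-E)\ge(1-5t)\theta^*$ for large $n$. The blocks of $Z=\chi(G-E)/\sqrt{\lambda_1}$ are contractions, so $f(Z)\le\theta^*$ always. Therefore $f(Z)\ge(1-6t)\theta^*/\lambda_1$ with probability at least $t/\lambda_1$. Repeat a constant number of times, and convert the best sample into orthogonal matrices. □

### 3.2 Ingredients of the Reductions

We say that ratio $\lambda$ is NP-hard if it is NP-hard to distinguish $\mathrm{opt}\ge w$ from $\mathrm{opt}<w/\lambda$ for a given $w>0$. Both of our reductions pass through a problem about subspaces.

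Let $\mathcal L\subset\mathbb R^{Nn}$ be a subspace with orthogonal projector $\Pi$, and let $Z$ be a stack of $N$ matrices of order $n$. Call $\mathcal L$ *full* if $\Pi Z=Z$ for some stack of orthogonal matrices. Call it *$(\delta,\lambda)$-deficient* if every stack of contractions satisfies

$$\|Z-\Pi Z\|_F^2\le\delta Nn\quad\Longrightarrow\quad\|Z\|_F^2\le Nn/\lambda.$$

The next proposition uses a quadratic penalty and the replication of variables, both familiar from the scalar case [1,2].

**Proposition 5** *For $1<\lambda<\lambda'$ there is an integer $c>1$ with the following property. Given a rational spanning set of $\mathcal L$ and a rational $\delta\in(0,1)$, one can construct an instance of (1) with dimension $n$ and $K=N\lceil c/\delta\rceil$, in time polynomial in the input size and $1/\delta$. With $w=1-1/c$, it satisfies $\mathrm{opt}\ge w$ if $\mathcal L$ is full, and $\mathrm{opt}<w/\lambda$ if $\mathcal L$ is $(\delta,\lambda')$-deficient.*

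*Proof* Let $B=I-\delta^{-1}(I-\Pi)$ and $\psi(Z)=B\bullet ZZ^T/(Nn)$. If $\mathcal L$ is full, then $\psi=1$ at some stack of orthogonal matrices. If it is deficient, then $\psi\le1/\lambda'$ at every stack of contractions.

Substitute for each $Z_i$ the average of $J=\lceil c/\delta\rceil$ orthogonal matrix variables. The terms that pair a variable with itself sum to the constant $\operatorname{tr}B/(NnJ)$, whose absolute value is at most $1/c$. The remaining terms form an objective $f$ with zero diagonal blocks. Its maximum is at least $1-1/c$ in the first case and at most $1/\lambda'+1/c$ in the second. Take $c$ large. □

A *Label Cover instance* is a bipartite multigraph $(U,V,E)$ without isolated vertices, with an alphabet $\Sigma$ and maps $\pi_e:\Sigma\to\Sigma$. A labeling $\ell$ satisfies $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$. The *value* is the largest fraction of edges that a labeling satisfies.

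**Theorem 5** *It is NP-hard to distinguish value $1$ from value at most $\zeta$ in each of the following settings.*

*(a) (Feige [10], Raz [19]) The number $\zeta>0$ is any constant, the graph is biregular, and its degrees and $|\Sigma|$ are constants depending on $\zeta$.*

*(b) (Dinur and Steurer [9]) We have $|E|,|\Sigma|\le\nu$ and $\zeta=(\ln\nu)^{-c}$, where $c>0$ is any constant and $\nu$ is polynomial in the size of the instance.*

The partial maps allowed in [9] can be made total by adding a new symbol for each edge.

A *random $k$-star* is generated by taking the endpoint $v\in V$ of a uniform edge, and then $k$ independent uniform edges $e_c=(u_c,v)$ at $v$. Suppose that the value is at most $\zeta$. Let $\mu_u,\mu'_u$ be nonnegative measures on $\Sigma$, each of mass at most $b$. Then for $c\ne c'$,

$$\mathbb E\sum_\sigma\mu_{u_c}(\pi_{e_c}^{-1}\sigma)\,\mu'_{u_{c'}}(\pi_{e_{c'}}^{-1}\sigma)\le b^2\zeta.\tag{11}$$

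To see this, label each $u$ according to $\mu_u/b$. Label each $v$ by choosing a random incident edge $(u',v)$ and projecting a sample from $\mu'_{u'}/b$. Assign any missing probability arbitrarily. The expected fraction of satisfied edges is at least $b^{-2}$ times the left side of (11).

Stars go back to Feige's multi-prover system [10], and subspace encodings of Label Cover were used in [6,12]. Those encodings impose linear equations between neighboring vertices. Ours enforce consistency through the spectral norm. Each symbol $\sigma$ receives its own orthogonal frame, and each edge of a star contributes a different part of the frame named by its projected label. The parts fit together when the labels agree.

### 3.3 Hardness for a Fixed Number of Collections

**Theorem 6** *For every $\lambda\in(1,4)$ there is an integer $K$ such that ratio $\lambda$ is NP-hard for Problem (1) with exactly $K$ collections.*

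Adding zero matrices $A_i$ extends the conclusion to every larger fixed $K$.

#### 3.3.1 The Construction

Fix $\lambda'\in(\lambda,4)$. Choose successively an even $p$, an integer $k$ that is a power of $4$, and $\zeta>0$ such that

$$4^{2/p-1}<1/\lambda',\qquad4p^2/k\le4^{1-p},\qquad2p^2k^2\zeta\le4^{1-p}.\tag{12}$$

Take an instance from Theorem 5(a). Small constants $\eta,\delta>0$ will be chosen last. Let $H$ be an orthogonal matrix of order $k$ with entries $\pm k^{-1/2}$.

Let $\mathcal S$ be the set of $k$-stars, and put $h=|\mathcal S|$. By biregularity, a random $k$-star is uniform in $\mathcal S$. Also, for every $u$ and $c$, the number of stars $s$ with $u_c(s)=u$ is the same constant $T$. Number these stars by elements $t_c(s)\in\mathbb Z_T$. Take $d$ and $\mathcal O$ from Proposition 2, index the blocks by $\mathcal S$, and set

$$n=khd=kT|U|d.$$

Let $R$ be a stack of $d\times n$ matrices $R_{u,c,t,a}$, indexed by $u\in U$, $1\le c\le k$, $t\in\mathbb Z_T$ and $a\in\Sigma$. We make independent uniform random choices in two stages:

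1. shifts $z_c\in\mathbb Z_T$, signs $\xi_{ca}\in\{\pm1\}$, and matrices $O_c\in\mathcal O$;
2. matrices $O_{j\sigma}\in\mathcal O$, for $1\le j\le k$ and $\sigma\in\Sigma$.

Let $Y_{c\sigma}$ be the $hd\times n$ matrix whose block $s$ is

$$Y_{c\sigma}^s=\sum_{a:\,\pi_{e_c(s)}(a)=\sigma}\xi_{ca}R_{u_c(s),\,c,\,t_c(s)+z_c,\,a}.$$

Put $B_{j\sigma}=\sum_cH_{jc}O_cY_{c\sigma}$, and define a random matrix $W$ by

$$WR=\text{the vertical stack of }\ \sum_\sigma O_{j\sigma}B_{j\sigma},\qquad j=1,\dots,k.\tag{13}$$

The number $N$ of outcomes of the random choices is independent of the size of the instance. Let $W_1,\dots,W_N$ be the corresponding rational matrices, and let $\mathcal L$ be the column space of their stack.

For each $c$ and $z_c$, the map $s\mapsto(u_c(s),t_c(s)+z_c)$ is a bijection from $\mathcal S$ to $U\times\mathbb Z_T$. Averaging over the $O_{j\sigma}$, using the orthogonality of $H$, and then averaging over the signs gives

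$$\mathbb E\,W^TW=I.\tag{14}$$

#### 3.3.2 Analysis of the Construction

**Proposition 6** *If the instance has value $1$, then $\mathcal L$ is full. If it has value at most $\zeta$, and $\eta,\delta$ are sufficiently small in terms of $\lambda',p,k,|\Sigma|$, then $\mathcal L$ is $(\delta,\lambda')$-deficient.*

*Proof* Suppose first that $\ell$ satisfies all edges. Partition the rows of $I_n$ into $d\times n$ matrices indexed by $(u,c,t)$. Use these as the $R_{u,c,t,\ell(u)}$, and set the other blocks of $R$ to zero. For a star $s$ with center $v$, only $\sigma=\ell(v)$ contributes to (13). The $kd$ rows of $WR$ belonging to $s$ are thus an orthogonal transformation of $kd$ rows of $I_n$. Different stars use disjoint rows, so $WR$ is always orthogonal.

Now suppose that the value is at most $\zeta$. Let $\tilde Z$ be a stack of contractions with $\|\tilde Z-\Pi\tilde Z\|_F^2\le\delta Nn$, and regard it as a random $n\times n$ matrix. By (14), its projection is $Z=WR$, where $R=\mathbb E\,W^T\tilde Z$. In particular,

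$$\mathbb E\|Z-\tilde Z\|_F^2\le\delta n,\qquad\mathbb E\|\tilde Z\|_F^2\le\mathbb E\|Z\|_F^2+\delta n.\tag{15}$$

Below, $C$ denotes constants depending only on $p,k,|\Sigma|$.

*Step 1: Bounds on $R$.* For every $x$, we have $|Rx|^2=\mathbb E|Zx|^2\le\mathbb E|\tilde Zx|^2\le|x|^2$. Thus $R$ is a contraction, and $Y_{c\sigma}$, $B_{j\sigma}$ and $Z$ have spectral norm at most $C$.

Fix $(u,c,t)$, and obtain $R'$ from $R$ by setting all blocks other than the $R_{u,c,t,a}$ to zero. The matrix $WR'$ has at most $kd$ nonzero rows. Hence

$$\|R'\|_F^2=\mathbb E\,(WR')\bullet\tilde Z\le\sqrt{kd}\,\|R'\|_F.$$

It follows that each of the measures

$$\mu_{u,c}(a)=\frac1{Td}\sum_t\|R_{u,c,t,a}\|_F^2$$

has mass at most $k$.

*Step 2: The summands are small.* We claim that

$$\frac1n\,\mathbb E\sum_{j,\sigma}\|B_{j\sigma}\|_{S_4}^4\le\frac4k+2k^2\zeta+C(\sqrt\delta+\eta).\tag{16}$$

For independent matrices $M_c$, each with the same law as its negative,

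$$\mathbb E\Big\|\sum_cM_c\Big\|_{S_4}^4\le2\,\mathbb E\Big\|\sum_cM_c^TM_c\Big\|_F^2+2\,\mathbb E\Big\|\sum_cM_cM_c^T\Big\|_F^2.\tag{17}$$

This is the fourth moment case of the non-commutative Khintchine inequality. It follows by passing to dilations, expanding, and using $\operatorname{tr}(ABAB)\le\operatorname{tr}(A^2B^2)$ for symmetric $A,B$.

Put $P_{c\sigma}=Y_{c\sigma}Y_{c\sigma}^T$ and $F=\sum_{c,\sigma}Y_{c\sigma}^TY_{c\sigma}$. By positive semidefiniteness, both $\sum_\sigma\|\sum_cY_{c\sigma}^TY_{c\sigma}\|_F^2$ and $\sum_{c,\sigma}\|P_{c\sigma}\|_F^2$ are at most $\|F\|_F^2$. Given the shifts and signs, apply (17) to each $B_{j\sigma}$, and use (6) in the terms with $c\ne c'$. This gives

$$\mathbb E\sum_{j,\sigma}\|B_{j\sigma}\|_{S_4}^4\le\frac4k\mathbb E\|F\|_F^2+\frac2k\sum_{c\ne c'}\sum_\sigma\mathbb E\,\mathcal D(P_{c\sigma})\bullet\mathcal D(P_{c'\sigma})+C\eta n.\tag{18}$$

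The matrix $F$ is the expectation of $Z^TZ$ over the second stage. By (15) and Step 1,

$$\mathbb E\|F\|_F^2\le\mathbb E\|Z^TZ\|_F^2\le(1+C\sqrt\delta)n.$$

Block $s$ of $\mathcal D(P_{c\sigma})$ is $\|Y^s_{c\sigma}\|_F^2/d$ times the identity. This scalar has mean $\mu_{u_c(s),c}(\pi_{e_c(s)}^{-1}\sigma)$, and the scalars for different $c$ are independent. By (11), each inner sum over $\sigma$ in (18) is at most $hdk^2\zeta$. Since $n=khd$, this proves (16).

*Step 3: The variance is at most about $1/4$.* Condition on the first stage. For $l=(j,\sigma)$, form the $n\times n$ matrix that has $O_{j\sigma}B_{j\sigma}$ as its $j$-th row block and is zero elsewhere. Let $Q_l$ be its dilation. The $Q_l$ are independent with mean zero, and their sum $S$ is the dilation of $Z$. We have

$$\tau(S^2)=\|Z\|_F^2/n,\qquad\tau(Q_l^4)=\|B_l\|_{S_4}^4/n.$$

In every word of the form (2), some two indices occur in the order $l,l',l,l'$. Condition on the other matrices $O_{j\sigma}$, and split each dilation into its two off-diagonal blocks. The trace of the word becomes a sum of at most $4^p$ traces of the kind in Proposition 3, with intervening matrices of norm at most $C$. Thus (2) holds with $\gamma=C\eta^{1/4}$.

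Apply Proposition 1 with $\tilde S$ the dilation of $\tilde Z$, and average over the first stage using Jensen's inequality. By (12), (15) and (16),

$$\big(\mathbb E\|Z\|_F^2/n\big)^p\le3\cdot4^{1-p}+C(\sqrt\delta+\eta^{1/4}).$$

For small $\eta$ and $\delta$, the right side is at most $4^{2-p}$. Then (15) gives $\mathbb E\|\tilde Z\|_F^2/n\le4^{2/p-1}+\delta\le1/\lambda'$, as required. □

*Proof of Theorem 6* The matrices $W_i$ are computable in deterministic polynomial time. Combine Theorem 5(a) with Propositions 5 and 6. Since $N$ and $\delta$ depend only on $\lambda$, so does $K=N\lceil c/\delta\rceil$. □

### 3.4 Hardness for Exponentially Many Collections

**Theorem 7** *Let $\alpha>0$ and $1<\lambda<\Lambda(\alpha)$. On instances of Problem (1) with $K\le e^{\alpha n}$, ratio $\lambda$ is NP-hard under randomized polynomial time reductions. Hence no randomized polynomial time algorithm achieves it unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

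Fix $\lambda_1$ with $\max\{\lambda,4\}<\lambda_1<\Lambda(\alpha)$, and fix $\lambda'\in(\lambda,\lambda_1)$. Choose a rational $\epsilon\in(0,1/4)$ so small that

$$\beta:=I(\lambda_1)+2\epsilon<\frac\alpha2,\qquad\frac{(1+\epsilon)^3}{(1-4\epsilon)^2\lambda_1}+\epsilon^2\le\frac1{\lambda'}.\tag{19}$$

Let $\kappa=\min\{\kappa_0,\epsilon/7\}$, with $\kappa_0$ given by Proposition 4 for $\lambda_1$ and $\epsilon$. Take an instance from Theorem 5(b) with $c=19$, and set

$$n=\lceil\kappa^{-1}\ln\nu\rceil,\qquad N=\lceil e^{\beta n}\rceil.$$

Then $N$ is polynomial in $\nu$. We may assume that $\nu$ is large, so that $\zeta\le n^{-18}$.

Let $R$ have rows $r_{u,c,a}^T$, where $r_{u,c,a}\in\mathbb R^n$, $u\in U$, $1\le c\le n$ and $a\in\Sigma$. Choose independently a random $n$-star, uniform signs $\xi_{ca}$, and Haar orthogonal matrices $\Omega_\sigma$ with columns $\omega_{c\sigma}$. Define $W$ by

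$$y_{c\sigma}=\sum_{a:\,\pi_{e_c}(a)=\sigma}\xi_{ca}r_{u_c,c,a},\qquad WR=\sum_{c,\sigma}\omega_{c\sigma}y_{c\sigma}^T.$$

The matrix $\Delta=\mathbb E\,W^TW$ is diagonal, with entries $\Pr(u_c=u)\ge1/\nu$. Since $W$ has $n|\Sigma|$ nonzero columns, each of unit length,

$$\|W\Delta^{-1/2}\|_F\le\nu\sqrt n.\tag{20}$$

Call $R$ *normalized* if $\|\Delta^{1/2}R\|_F^2=n$.

**Proposition 7** *If the instance has value at most $\zeta$, then every normalized $R$ satisfies*

$$\Pr\big(\|WR\|_\infty\ge(1-3\epsilon)\sqrt{\lambda_1}\big)\ge\nu^{-3}e^{-(I(\lambda_1)+\epsilon)n}.$$

*Proof* By Proposition 4, it suffices to show that $\Pr(\rho(y)\ge(1-\epsilon)n)\ge\nu^{-3}$. Define the measures $\mu_{u,c}(a)=|r_{u,c,a}|^2$.

Suppose that some $\mu_{u,c}$ has mass $b>2n$. Given $u_c=u$, the variable $\sum_\sigma|y_{c\sigma}|^2$ has mean $b$ and is at most $\nu b$. It therefore exceeds $n$ with conditional probability at least $1/(2\nu)$. This variable is at most $\rho(y)$, and $\Pr(u_c=u)\ge1/\nu$, so the claim follows.

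Otherwise all the masses are at most $2n$. By the definition of a heavy symbol,

$$\sum_{c,\sigma}|y_{c\sigma}|^2-\rho(y)\le n^{14}\sum_{c\ne c'}\sum_\sigma|y_{c\sigma}|^2|y_{c'\sigma}|^2.$$

Averaging over the signs and using (11), the right side has mean at most $4n^{18}\zeta\le4$. The first sum on the left has mean $n$. Thus $\mathbb E\rho(y)\ge n-4$, while $\rho(y)\le2n^2\nu$ always. Consequently,

$$\Pr(\rho(y)\ge(1-\epsilon)n)\ge\frac{\epsilon n-4}{2n^2\nu}\ge\nu^{-3}.\qquad\square$$

*Proof of Theorem 7* Draw independent copies $W_1,\dots,W_N$ of $W$, and let $\mathcal L$ be the column space of their stack. We address finite precision at the end.

If $\ell$ satisfies all edges, let $r_{u,c,\ell(u)}$ be the $c$-th standard basis vector, and set the other rows of $R$ to zero. Then $WR$ equals $\Omega_{\ell(v)}$ times a diagonal sign matrix. Hence $\mathcal L$ is full.

Suppose that the value is at most $\zeta$. We claim that with probability $1-o(1)$, all normalized $R$ satisfy

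$$\max_i\|W_iR\|_\infty\ge(1-4\epsilon)\sqrt{\lambda_1},\qquad\frac1N\sum_i\|W_iR\|_F^2\le(1+\epsilon)n.\tag{21}$$

The matrices $\Delta^{1/2}R$ form a sphere of radius $\sqrt n$ in a space of dimension at most $n^2\nu^2$. This sphere has a net of mesh $\epsilon/(\nu\sqrt n)$ with at most $e^{\nu^3}$ points. By Proposition 7 and $e^{\epsilon n}\ge\nu^7$, a given point of the net has $\max_i\|W_iR\|_\infty<(1-3\epsilon)\sqrt{\lambda_1}$ with probability at most $e^{-\nu^4}$. A union bound and (20) give the first inequality in (21), with slack at least $\epsilon$. The second holds even with $1+o(1)$ in place of $1+\epsilon$, because (20) implies

$$\mathbb E\Big\|\frac1N\sum_i\Delta^{-1/2}W_i^TW_i\Delta^{-1/2}-I\Big\|_F^2\le\frac{n^2\nu^4}N=o(1).$$

Assume (21), and put $\delta=\epsilon^2/(Nn)$. Let $\tilde Z$ be a stack of contractions with $\|\tilde Z-\Pi\tilde Z\|_F^2\le\delta Nn=\epsilon^2$. Every block of $\Pi\tilde Z$ then has spectral norm at most $1+\epsilon$. By homogeneity, (21) and (19) give

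$$\frac{\|\tilde Z\|_F^2}{Nn}\le\frac{(1+\epsilon)^3}{(1-4\epsilon)^2\lambda_1}+\epsilon^2\le\frac1{\lambda'}.$$

Thus $\mathcal L$ is $(\delta,\lambda')$-deficient. Proposition 5 produces an instance of (1) with $K=O(N^2n)$. Since $2\beta<\alpha$, we have $K\le e^{\alpha n}$ for large $\nu$.

It remains to make the data rational. The Householder factorization of a Gaussian matrix generates a Haar matrix as a product of reflections and a diagonal sign matrix. Rounding the normal vectors of the reflections gives an exactly orthogonal rational matrix. With polynomially many random bits, we can therefore couple all the Haar matrices with rational orthogonal matrices that are within $\nu^{-3}$ of them in spectral norm, except with probability $o(1)$.

This replacement preserves fullness. For normalized $R$, it changes each $W_iR$ by at most $n/\nu^2$ in Frobenius norm, which the slack in (21) absorbs. □

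## 4 Conclusion

For the objective (1), the logarithmic guarantee of [20] can be lowered to any constant above $4$ when $K$ is fixed and $n$ is large. No constant below $4$ is achievable in polynomial time for all fixed $K$ unless $\mathrm P=\mathrm{NP}$. When $K\le e^{\alpha n}$, the corresponding threshold is $\Lambda(\alpha)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Two questions remain. Our constant $K(\epsilon)$ is very large, and we do not know the threshold for any particular $K\ge3$. We also do not know whether the reduction in Theorem 7 can be made deterministic.
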